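# Global Convergence of the BFGS and Modified Secant Methods Without Line Searches on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The global convergence theory of the BFGS method relies on steplengths fitted to each search direction. So does that of the methods, such as Biggs', which scale the secant equation by a parameter $\rho_i$. We give a global theory without line searches for uniformly convex functions with Lipschitz gradient. If the steplengths $\lambda_i$ and the parameters $\rho_i$ are preassigned nonincreasing sequences in $(0,1]$, then convergence holds for every such function, starting point and positive definite starting matrix if and only if $\lambda_i\rho_i\to0$ and $\sum\lambda_i\rho_i=\infty$. On functions of condition number $\kappa$, the unmodified BFGS method converges globally and R-linearly for every constant steplength below a bound of order $1/(\kappa^2\log\kappa)$, independent of the dimension. Finally, we give a rule for $\rho_i$ under which the method converges globally with every steplength equal to one and no knowledge of the problem constants. If the Hessian is Lipschitz continuous at the solution, this method eventually coincides with the BFGS or with Biggs' method, and converges Q-superlinearly.

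## 1. Introduction

We study quasi-Newton methods for the unconstrained problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. Starting from a point $x_0$ and a symmetric positive definite matrix $H_0$, the methods take the steps

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad \lambda_i>0, \tag{1.2}$$

and make the updates

$$H_{i+1}=\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\rho_i\frac{s_is_i^T}{s_i^Ty_i},\qquad \rho_i>0. \tag{1.3}$$

The new matrix satisfies the modified secant equation $H_{i+1}y_i=\rho_is_i$ of Huang [9]. The choice $\rho_i\equiv1$ gives the BFGS update, while Biggs [2,3] obtains $\rho_i$ from a nonquadratic model of $f$. A method with $\lambda_i\equiv1$ is called a direct prediction method.

The classical theory has two parts. Broyden, Dennis and Moré [4] show that the direct prediction BFGS method converges Q-superlinearly if $x_0$ and $H_0$ are good enough. Powell [14] allows any $x_0$ and $H_0$ for convex $f$, but uses a line search. Schnabel [17] extends both results to (1.3) when $\sum|\rho_i-1|$ is suitably bounded, and to Biggs' method. He also shows that Q-superlinear convergence of a direct prediction method requires $\rho_i\to1$ in general. He leaves open whether the parameter is of any use far from the solution.

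Later work has made both parts quantitative, but the division remains. The rates of Rodomanov and Nesterov [16] for unit steps are local unless $f$ is quadratic. The global analyses in [6,7,10,15] fit $\lambda_i$ to the direction $H_ig_i$ so that $f$ decreases. Gao and Goldfarb [8] avoid a search, but secure the decrease by computing $\lambda_i$ from a Hessian-vector product. Constant or diminishing steplengths have been analyzed for limited memory and regularized updates [1,12], whose construction supplies bounds on the eigenvalues of $H_i$.

We know of no corresponding theorem for the BFGS update itself on general uniformly convex functions. The difficulty is that the oblique projections in (1.3) can multiply $\|H_i\|$ by a factor of the order of the condition number, however short the step. A fixed steplength therefore does not guarantee descent.

In this paper we remove the line search. We call $f$ *uniformly convex*, with constants $0<\mu\le L$ and $\kappa=L/\mu$, if $f(x)-\frac\mu2\|x\|^2$ is convex and $\nabla f$ is $L$-Lipschitz on $R^n$.

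In section 2 we give necessary conditions for global convergence on this class when $\lambda_i$ and $\rho_i$ are preassigned nonincreasing sequences in $(0,1]$. In section 3 we prove that these conditions are sufficient, with an explicit rate. In particular, the unmodified BFGS method converges R-linearly from any $x_0$ and $H_0$ with any constant steplength not exceeding

$$\bar t=\frac1{32(\kappa+1)^2(2+\ln\kappa)}. \tag{1.4}$$

The main tool is a bounded deterioration inequality which holds at any distance from the solution and needs no second derivatives.

In section 4 we show that the secant parameter can take the place of the line search. We give a direct prediction method of the form (1.3) which converges on every uniformly convex function from any start. Its convergence is Q-superlinear under the usual Lipschitz condition on the Hessian at the solution.

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $x_*$ is the minimizer, and

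$$\Delta_i=f(x_i)-f(x_*),\qquad t_i=\lambda_i\rho_i,\qquad B_i=H_i^{-1}.$$

We use the standard inequalities

$$\mu\|s_i\|^2\le s_i^Ty_i,\qquad \|y_i\|^2\le L\,s_i^Ty_i,\qquad \mu^2\|x_i-x_*\|^2\le2\mu\Delta_i\le\|g_i\|^2\le2L\Delta_i. \tag{1.5}$$

By the first of these, every $H_i$ is positive definite. A run with some $g_i=0$ has found the solution, so we assume that this does not occur.

## 2. Necessary conditions for global convergence without line searches

In this section we show by two examples that the products $t_i$ must tend to zero, but not too quickly. Let $\{\lambda_i\}$ and $\{\rho_i\}$ be nonincreasing sequences in $(0,1]$. For $n=1$, (1.2) and (1.3) reduce to the damped secant method

$$x_{i+1}=x_i-\alpha_i\,\frac{x_i-x_{i-1}}{g_i-g_{i-1}}\,g_i,\qquad \alpha_i=\lambda_i\rho_{i-1},\quad i\ge1. \tag{2.1}$$

Put $\alpha_0=t_0$. Then $\{\alpha_i\}$ is nonincreasing, and $t_i\le\alpha_i\le t_{i-1}$ for $i\ge1$.

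First suppose that $\sum t_i<\infty$. Let $f'(x)=2x-\arctan x$ and $x_0=1$, and choose $H_0$ so that $0<x_1<x_0$. Since $f'$ is strictly convex for $x>0$ and $f'(0)=0$, (2.1) gives $(1-\alpha_i)x_i<x_{i+1}<x_i$ for all $i\ge1$. Hence $\{x_i\}$ has a positive limit, although $x_*=0$.

Next suppose that $t_i\to t_\infty>0$. The undamped secant method is known to fail on some uniformly convex functions; see, for example, [5]. We construct a failure which allows for the damping. Take $H_0=\frac45\rho_0$ and set

$$x_{2j}=g_{2j}=(-4)^j,\qquad x_{2j+1}=\beta_j(-4)^j,\qquad g_{2j+1}=\gamma_j(-4)^j.$$

Substitution shows that these are the iterates of the method if $\beta_0=1-\frac45\alpha_0$ and

$$\frac{1-\gamma_j}{\gamma_j}=\alpha_{2j+1}\frac{1-\beta_j}{4+\beta_j},\qquad \beta_{j+1}=1-\alpha_{2j+2}\frac{4+\beta_j}{4+\gamma_j}. \tag{2.2}$$

We claim that $\frac9{100}\le\beta_j\le1-\frac45\alpha_{2j}$ for all $j$. This is true for $j=0$. If it is true for $j$, then $0<1-\gamma_j\le(1-\beta_j)/4$, and so $\gamma_j\ge\frac34$ and $\gamma_j-\beta_j\ge\frac34(1-\beta_j)$. The last fraction in (2.2) therefore lies in $[\frac45,1]$, which gives the upper bound on $\beta_{j+1}$. If $\alpha_{2j+2}\le\frac34$, then $\beta_{j+1}\ge\frac14$. Otherwise $\alpha_{2j}>\frac34$, so $1-\beta_j\ge\frac35$ and $\beta_{j+1}\ge(\gamma_j-\beta_j)/(4+\gamma_j)\ge\frac9{100}$. This proves the claim.

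Since $\beta_j>\frac1{16}$, the point $x_{2j+1}$ lies between $x_{2j-4}$ and $x_{2j}$ for $j\ge2$. Let $f'$ be the piecewise linear function through $(0,0)$ and all the points $(x_i,g_i)$. Its slopes are

$$\frac{1-\gamma_j}{1-\beta_j}=\frac{\alpha_{2j+1}\gamma_j}{4+\beta_j}\quad(j\ge0),\qquad \frac{\gamma_j}{\beta_j}\quad(j=0,1),\qquad \frac{\gamma_j-1/16}{\beta_j-1/16}\quad(j\ge2).$$

They all lie in $[3t_\infty/20,\,35]$, so $f$ is uniformly convex.

Both examples extend to any $n$. Add half the sum of squares of the remaining variables, start these variables at zero, and take $H_0$ diagonal. We have proved the following.

**Theorem 2.1** Let $\{\lambda_i\}$ and $\{\rho_i\}$ be nonincreasing sequences in $(0,1]$, let $t_\infty=\lim t_i$, and let $n\ge1$. If $\sum t_i<\infty$ or $t_\infty>0$, then there are a uniformly convex $f:R^n\to R$, a point $x_0$ and a positive definite $H_0$ for which (1.2)–(1.3) does not converge to $x_*$. If $t_\infty>0$, they can be chosen so that $\kappa\le250/t_\infty$ and $\|x_i\|\to\infty$.

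## 3. Sufficient conditions for global convergence without line searches

In this section we prove the converse of Theorem 2.1. We do not show that $f$ decreases at every step. Instead we construct a measure $D_i\ge1$ of the size of $H_i$ with two properties. Its relative growth in one iteration is of second order in the steplength, and it drops sharply whenever a step is too long. The decrease of $f$ on the other steps is of first order on average, so $\Delta_iD_i^m$ tends to zero for a suitable $m$.

When discussing a single iteration we omit the subscript $i$ and write $+$ for $i+1$. Define

$$\sigma=g^THg,\qquad d=\frac{Hg}\sigma,\qquad P=H-\sigma dd^T,\qquad \theta=\frac{s^Ty}{\lambda\sigma}.$$

Then $s=-\lambda\sigma d$ and $g^Td=1$, and $P$ is positive semidefinite with $Pg=0$. The number $\theta>0$ measures the length of the step: we have $g_+^Ts=(1-\theta)g^Ts$, so an exact line search gives $\theta=1$. We also set

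$$w=-y/\theta,\qquad r=t\sigma/\theta.$$

Then $d^Tw=1$, $g_+=g-\theta w$, and (1.3) becomes

$$H_+=(I-dw^T)P(I-wd^T)+r\,dd^T. \tag{3.1}$$

A matrix of the same kind as $P$ appears in Powell's study of exact line searches [13]. The first lemma shows that, for any steplength, $P$ obeys a recursion which contains no oblique projection.

**Lemma 3.1** With $v=\sqrt{\sigma_+}\,(d_+-d)$, we have

$$P_++vv^T=P+t\theta\sigma\,dd^T. \tag{3.2}$$

Moreover, $\sigma_+\ge r(1-\theta)^2$ and $\sqrt{\sigma_+}\,w^Tv=r(1-\theta)-\sigma_+$.

**Proof:** Let $q=w^TPw$. Since $d^Tg_+=1-\theta$, we have $(I-wd^T)g_+=g-w$. Using $Pg=0$ in (3.1) gives

$$H_+g_+=-Pw+(q+r(1-\theta))d,\qquad \sigma_+=q+r(1-\theta)^2.$$

Hence the vector $h=\sqrt{\sigma_+}\,v=H_+g_+-\sigma_+d$ equals $-Pw+r\theta(1-\theta)d$. The last two assertions follow. Expanding (3.1),

$$H_+=P+dh^T+hd^T+\big(q+r-2r\theta(1-\theta)\big)dd^T,$$

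while

$$\sigma_+d_+d_+^T=\sigma_+dd^T+dh^T+hd^T+vv^T.$$

Subtraction gives $P_+=P+r\theta^2dd^T-vv^T$, and $r\theta^2=t\theta\sigma$. ∎

By (1.5), the term added to $P$ in (3.2) satisfies

$$\|t\theta\sigma\,dd^T\|=\rho\,\theta^2\frac{\|s\|^2}{s^Ty}\le\frac{\rho\,\theta^2}\mu. \tag{3.3}$$

This is the second order growth that we need, but $\theta$ is not under our control. To deal with this, fix $\bar\rho>0$, put $\eta=\bar\rho/\mu$ and $K=\kappa+1$, and define

$$p=\det(I+P/\eta),\qquad z=\sigma\,d^T(\eta I+P)^{-1}d,\qquad D=p\Big(1+\frac{\max\{z-2,0\}}{6K}\Big).$$

Since $\det(I+H/\eta)=p(1+z)$, we have

$$1\le D\le\det(I+H/\eta)\le6KD. \tag{3.4}$$

The next lemma is our global bounded deterioration result.

**Lemma 3.2** Let $f$ be uniformly convex, let $\rho\le\bar\rho$, and put $\tau=\lambda\bar\rho$. Then

$$\det(I+H_+/\eta)\le K\det(I+P/\eta), \tag{3.5}$$

$$D_+\le\frac{6K^2\tau}\theta\,D. \tag{3.6}$$

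If also $\tau\le K^{-3/2}/12$, then

$$D_+\le(1+16Kt\tau)D. \tag{3.7}$$

**Proof:** Let $\bar r=\tau\sigma/\theta\ge r$. By (1.5),

$$\bar r\|d\|^2=\bar\rho\,\frac{\|s\|^2}{s^Ty}\le\eta,\qquad \|w\|^2\|d\|^2=\frac{\|y\|^2\|s\|^2}{(s^Ty)^2}\le L\frac{\|s\|^2}{s^Ty}.$$

It follows that $\eta\|w\|^2\le\kappa\bar r$. By (3.1), $w^TH_+w=r$, and so

$$w^T(\eta I+P_+)w\le w^T(\eta I+H_+)w\le K\bar r. \tag{3.8}$$

We derive two bounds on $D_+$, one useful for large $\theta$ and one for small $\theta$.

For a positive definite $A$, the number $(\det A)\,d^TA^{-1}d/\|d\|^2$ is the determinant of the quadratic form $A$ restricted to $d^\perp$. By (3.1), the forms $\eta I+H_+$ and $\eta I+P$ agree on $d^\perp$. Therefore

$$\det(I+H_+/\eta)\;d^T(\eta I+H_+)^{-1}d=pz/\sigma.$$

Since $d^Tw=1$, the Cauchy–Schwarz inequality and (3.8) give $d^T(\eta I+H_+)^{-1}d\ge1/(K\bar r)$. Hence

$$D_+\le\det(I+H_+/\eta)\le\frac{K\bar r}\sigma\,pz=\frac{K\tau}\theta\,pz. \tag{3.9}$$

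Now (3.5) follows from $z\le\sigma\|d\|^2/\eta\le\sigma/\bar r$, and (3.6) follows from $pz\le6KD$.

For the second bound, let $u=v^T(\eta I+P_+)^{-1}v$. By (3.8), $|w^Tv|\le\sqrt{K\bar ru}$. Lemma 3.1 then gives

$$\sqrt{\sigma_+}=\frac{r(1-\theta)}{\sqrt{\sigma_+}}-w^Tv\le\sqrt{\bar r}\,\big(1+\sqrt{Ku}\big).$$

Apply the triangle inequality, in the norm defined by $(\eta I+P_+)^{-1}$, to $\sqrt{\sigma_+}\,d_+=v+\sqrt{\sigma_+}\,d$. As $\|d\|^2/\eta\le1/\bar r$, we obtain

$$\sqrt{z_+}\le\sqrt u+\sqrt{\sigma_+/\bar r}\le1+(1+\sqrt K)\sqrt u.$$

Since $K\ge2$, we have $(1+\sqrt K)^2\le3K$, and so $z_+\le2+6Ku$. Thus $D_+\le p_+(1+u)$. Adding $\eta I$ to both sides of (3.2) and taking determinants, we conclude that

$$D_+\le p_+(1+u)=p(1+t\theta z). \tag{3.10}$$

It remains to eliminate $\theta$. Let $X=D_+/p$. If $X\le1$, then (3.7) holds. Otherwise (3.9) and (3.10) give

$$X(X-1)\le Kt\tau z^2.$$

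If $z\le4$, then $X\le1+16Kt\tau$, which implies (3.7). If $z>4$, then $t\le\tau\le K^{-3/2}/12$ gives

$$X-1\le\sqrt K\,\tau z\le\frac z{12K}\le\frac{z-2}{6K},$$

so that $D_+\le D$. ∎

To bound the progress of the short steps from below we use the trace argument of Powell [14]. The inverse of (1.3) is the BFGS update of $B_i$ with the pair $(s_i,y_i/\rho_i)$. Hence

$$\operatorname{tr}B_{i+1}=\operatorname{tr}B_i-\frac{\|g_i\|^2}{\sigma_i}+\frac{\|y_i\|^2}{\rho_is_i^Ty_i}\le\operatorname{tr}B_i-\frac{\|g_i\|^2}{\sigma_i}+\frac L{\rho_i}. \tag{3.11}$$

**Theorem 3.3** Let $f$ be uniformly convex and let $m=2+\ln\kappa$. Let $\{\lambda_i\}$ and $\{\rho_i\}$ be positive and nonincreasing, with $t_0\le\bar t$, where $\bar t$ is given by (1.4). Then for every $x_0$, every positive definite $H_0$ and every $k$, the iterates of (1.2)–(1.3) satisfy

$$\Delta_k\le\Delta_0\,\det\Big(I+\frac{\mu H_0}{\rho_0}\Big)^{m}\exp\Big(\frac{t_0\rho_0\operatorname{tr}B_0}{\kappa L}-\frac1{2\kappa}\sum_{i=0}^{k-1}t_i\Big). \tag{3.12}$$

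In particular, the BFGS method with a constant steplength $\lambda\le\bar t$ converges R-linearly to $x_*$. So does the direct prediction method with a constant $\rho\le\bar t$.

**Proof:** Define $D_i$ using $\bar\rho=\rho_0$. Then $\tau_i\le t_0\le\bar t\le K^{-3/2}/12$, so all of Lemma 3.2 applies. Beyond this, we use only the following consequences of our hypotheses:

$$m\ge2,\qquad 32mK^2t_0\le1,\qquad \kappa(12K^2t_0)^m\le e^{-2}. \tag{3.13}$$

The last holds because $12K^2t_0\le3/(8m)<1/e$.

Let $\omega_i=\rho_i\|g_i\|^2/(L\sigma_i)$. We claim that

$$\frac{\Delta_{i+1}D_{i+1}^m}{\Delta_iD_i^m}\le\exp\Big(16mKt_0t_i-\frac{t_i}\kappa\max\{2-\omega_i,0\}\Big). \tag{3.14}$$

By convexity,

$$\Delta_+\le\Delta+g_+^Ts=\Delta-(1-\theta)\lambda\sigma. \tag{3.15}$$

Suppose first that $\theta\le\frac12$. Then (3.15) and (1.5) give

$$\frac{\Delta_+}\Delta\le1-\frac{\mu\lambda\sigma}{\|g\|^2}=1-\frac t{\kappa\omega}.$$

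Since $1/\omega\ge\max\{2-\omega,0\}$, (3.14) follows from (3.7).

Suppose next that $\theta>\frac12$. By (1.5),

$$(\lambda\sigma)^2=(g^Ts)^2\le\|g\|^2s^Ty/\mu\le2\kappa\Delta\,\theta\lambda\sigma,$$

so $\lambda\sigma\le2\kappa\theta\Delta$. With (3.15) this gives $\Delta_+\le\kappa(2\theta)^2\Delta$. By (3.6) and (3.13), the left side of (3.14) is at most

$$\kappa(2\theta)^{2-m}(12K^2t_0)^m\le e^{-2}.$$

Since $t_i\le1$, (3.14) holds in this case too.

Now multiply (3.11) by $t_i\rho_i/L$. These weights are nonincreasing, so

$$t_i\omega_i\le t_i+\big(t_i\rho_i\operatorname{tr}B_i-t_{i+1}\rho_{i+1}\operatorname{tr}B_{i+1}\big)/L.$$

Summing, we get

$$\sum_{i<k}t_i(2-\omega_i)\ge\sum_{i<k}t_i-t_0\rho_0\operatorname{tr}B_0/L.$$

Multiply the inequalities (3.14) for $i<k$, and use $16mKt_0\le1/(2\kappa)$ and (3.4). This shows that the right side of (3.12) is an upper bound for $\Delta_kD_k^m$, and hence for $\Delta_k$. ∎

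Because $H_0$ is arbitrary, Theorem 3.3 can be applied from the first index at which $t_i\le\bar t$. Together with Theorem 2.1, this gives the following characterization.

**Theorem 3.4** Let $\{\lambda_i\}$ and $\{\rho_i\}$ be nonincreasing sequences in $(0,1]$, and let $n\ge1$. The method (1.2)–(1.3) converges to $x_*$ for every uniformly convex $f:R^n\to R$, every $x_0$ and every positive definite $H_0$ if and only if

$$\lim_{i\to\infty}\lambda_i\rho_i=0\qquad\text{and}\qquad\sum_{i=0}^\infty\lambda_i\rho_i=\infty.$$

Global bounds on the curvature are not needed if the steplength may depend on the starting data.

**Corollary 3.5** Let $f$ be twice continuously differentiable with $\nabla^2f(x)$ positive definite for all $x$, and let $f$ have a minimizer $x_*$. For every $x_0$ and every positive definite $H_0$, the BFGS method converges R-linearly to $x_*$ for all sufficiently small constant steplengths $\lambda$.

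**Proof:** Let $\mu_*$ be the least eigenvalue of $\nabla^2f(x_*)$, and let $R=e\,\Delta_0\det(I+\mu_*H_0)^2$. The set $S=\{x:f(x)-f(x_*)\le R\}$ is compact and convex. Let $\mu\le\mu_*$ and $L$ be the extreme eigenvalues of $\nabla^2f$ over the points within distance 1 of $S$. Then (1.5) holds whenever $x_i\in S$ and $\|s_i\|\le1$. (For its last inequality, note that the segment from $x_i$ to $x_i-g_i/L$ stays in $S$.)

Take $m=2$, and take $\lambda$ so small that (3.13) holds and $\lambda\operatorname{tr}B_0\le\kappa L$. Suppose that $x_i\in S$ and $\|s_i\|\le1$ for all $i<k$. The proof of Theorem 3.3 gives $\Delta_kD_k^2\le R\,e^{-k\lambda/(2\kappa)}$. Hence $x_k\in S$, and by (3.4),

$$\|s_k\|\le\lambda\,\frac{6KD_k}\mu\sqrt{2L\Delta_k}\le\frac{6K\lambda}\mu\sqrt{2LR}.$$

This is at most 1 for small $\lambda$, and the result follows by induction. ∎

## 4. The global and Q-superlinear convergence of a direct prediction method

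In this section we take $\lambda_i\equiv1$. By Theorem 2.1, a preassigned nonincreasing sequence $\{\rho_i\}$ in $(0,1]$ must tend to zero to give global convergence. By [17], Q-superlinear convergence requires $\rho_i\to1$ in general. We obtain both kinds of convergence by letting $\rho_i$ depend on the progress of the iteration.

Biggs' value $\rho_i^B$ is given by

$$\frac1{\rho_i^B}=\frac{4g_{i+1}^Ts_i+2g_i^Ts_i-6(f(x_{i+1})-f(x_i))}{s_i^Ty_i}. \tag{4.1}$$

Fix $0<\rho_{\min}\le1\le\rho_{\max}$. Let the *preferred value* $\hat\rho_i$ be either 1 or the safeguarded Biggs value, whose reciprocal is the point of $[1/\rho_{\max},1/\rho_{\min}]$ nearest to the right side of (4.1).

**Rule for $\rho_i$.** Fix any $\Omega\ge1$. If iteration $i$ does not belong to a damping period already begun, put $N=i+1$ and test whether

$$\|g_{i+1}\|\le\Omega\|g_0\|\exp(-N^{1/3})\qquad\text{and}\qquad\theta_i\le\Omega N. \tag{4.2}$$

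If the test is passed, set $\rho_i=\hat\rho_i$. Otherwise iteration $i$ and the next $2N-1$ iterations form a *damping period*. All of these use the value $N^{-1/2}$, and no further tests are made during the period.

No step is ever shortened or rejected. Each iteration uses one gradient, and with $\hat\rho_i\equiv1$ no function values are used. Testing against a decaying envelope is a familiar device; see, for example, Zhang, O'Donoghue and Boyd [18]. In that work a failed test replaces the step by a safe one. Here it changes only the scalar in the secant equation.

**Theorem 4.1** Let $f$ be uniformly convex. Let $\{x_i\}$ be generated by (1.2)–(1.3) with $\lambda_i\equiv1$ and the above rule, from any $x_0$ and any positive definite $H_0$. Then $\{x_i\}$ converges to $x_*$. Suppose in addition that $f$ is twice continuously differentiable near $x_*$, and that for some $\ell\ge0$ and all $x$ near $x_*$,

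$$\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\ell\|x-x_*\|. \tag{4.3}$$

Then $\rho_i=\hat\rho_i$ for all large $i$, and the convergence is Q-superlinear.

**Proof:** The letters $C$ and $c$ denote positive constants which may depend on the run, but not on the iteration or the period. We label a damping period by its value of $N$. Period $N$ leads from $(x_{N-1},H_{N-1})$ to $(x_{3N-1},H_{3N-1})$, and the next label is at least $3N$. Since $1/\rho_i\le1/\rho_{\min}+\sqrt{i+1}$ for all $i$, (3.11) gives

$$\operatorname{tr}B_k+\sum_{i<k}\frac{\|g_i\|^2}{\sigma_i}\le\operatorname{tr}B_0+\frac{Lk}{\rho_{\min}}+\frac23L(k+1)^{3/2}. \tag{4.4}$$

*Convergence.* If there are finitely many damping periods, convergence follows from (4.2). So suppose that there are infinitely many.

We first bound $\Gamma_k=\det(I+H_k)$. Note that $\Gamma_k$ and $\det(I+H_k/\eta)$ differ by a factor of at most $\max\{\eta,1/\eta\}^n$. If iterations $a,\dots,b-1$ all pass the test, then (3.2), (3.3) and (4.2) give $P_{b-1}\preceq H_a+Cb^3I$. By (3.5) with $\bar\rho=\rho_{\max}$, it follows that $\Gamma_b\le Cb^{3n}\Gamma_a$.

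In a damping period with $N^{-1/2}\le\bar t$, define $D_i$ using $\bar\rho=N^{-1/2}$. By (3.7), $D_i$ grows over the period by a factor of at most $(1+16K/N)^{2N}\le e^{32K}$. By (3.4), it follows that $\Gamma_{3N-1}\le CN^{n/2}\Gamma_{N-1}$.

At most $\log_3N$ periods precede period $N$, and only finitely many periods have $N^{-1/2}>\bar t$. Hence, for all large labels $N$,

$$\Gamma_{N-1},\ \Gamma_{3N-1}\le\exp(C\ln^2N). \tag{4.5}$$

Now apply (3.14) within period $N$. With (4.5) it gives

$$\Delta_k\le\Delta_{N-1}\exp(C\ln^2N),\qquad N-1\le k\le3N-1. \tag{4.6}$$

Applying (3.12) to the whole period and using (4.4), we get for large $N$

$$\Delta_{3N-1}\le\Delta_{N-1}\exp\Big(C\ln^2N+\frac{2\sqrt N}{3\kappa}-\frac{\sqrt N}\kappa\Big)\le\Delta_{N-1}\exp\Big(-\frac{\sqrt N}{4\kappa}\Big). \tag{4.7}$$

For $N>1$, the point $x_{N-1}$ either has just passed the test or ends the period with label $N/3$. By (4.2), (4.7) and induction, the values $\Delta_{N-1}$ are therefore bounded. The same two inequalities then give $\Delta_{N-1}\le C\exp(-N^{1/3})$. So $\Delta_k\to0$, by (4.6) within the damping periods and by (4.2) outside them.

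*Estimates near the solution.* Now assume (4.3), and make a linear change of variables so that $\nabla^2f(x_*)=I$. Formulas (1.2) and (1.3) are invariant under this change. The constants $\mu$, $L$ and $\ell$ take new values, (4.4) holds in the new variables, and $\Gamma_k$ changes by a bounded factor. Let

$$\epsilon_i=\max\{\|x_i-x_*\|,\|x_{i+1}-x_*\|\},\qquad \zeta_i=\|s_i\|^2/\sigma_i.$$

For small $\epsilon_i$ we have

$$\|y_i-s_i\|\le C\epsilon_i\|s_i\|,\qquad |\hat\rho_i-1|\le C\epsilon_i. \tag{4.8}$$

The first bound follows from (4.3). For Biggs' value the second is inequality (4.5) of Schnabel [17], and the safeguard preserves it. Thus $\rho_i\le1+C\epsilon_i$, whether or not iteration $i$ is damped.

For a positive definite matrix $A$, let $\Lambda(A)$ be the product of those eigenvalues of $A$ which exceed 1, an empty product being 1. We claim that for small $\epsilon_i$,

$$\Lambda(H_{i+1})\le e^{C\epsilon_i}\Lambda(H_i)/\max\{1,\zeta_i\}. \tag{4.9}$$

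Use an orthonormal basis whose last vector is $s/\|s\|$, and let $Q$ be the leading block of $H$ of order $n-1$. In this basis $y$ is a multiple of a vector $(\xi,1)$ with $\|\xi\|\le C\epsilon$, and

$$H_+=W^T\begin{pmatrix}Q&0\\0&\rho\|s\|^2/s^Ty\end{pmatrix}W,\qquad W=\begin{pmatrix}I&-\xi\\0&1\end{pmatrix}.$$

The congruence multiplies each ordered eigenvalue by at most $\|W\|^2$, so $\Lambda(H_+)\le e^{C\epsilon}\Lambda(Q)$. By eigenvalue interlacing, $\Lambda(Q)\le\Lambda(H)$, and the product of the eigenvalues below 1 is at least as large for $Q$ as for $H$. Since $\det Q=\det H/\zeta$, we also have $\Lambda(Q)\le\Lambda(H)/\zeta$. This proves (4.9).

For small $\epsilon$, Taylor's theorem gives $\Delta_+\le\Delta-\sigma+\frac35\zeta\sigma$. If $\zeta\le\frac32$, then $\Delta_+\le\Delta-\sigma/10$. In every case $\|s\|\le\zeta\|g\|$, because $\sigma\le\|g\|\,\|s\|$, and so

$$\Delta_+\le\Delta+\tfrac L2\|s\|^2\le(1+L^2\zeta^2)\Delta.$$

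Choose $M\ge2$ such that $1+L^2\zeta^2\le\zeta^M/e$ for all $\zeta\ge\frac32$, and set

$$E_i=\Delta_i\Lambda(H_i)^M,\qquad \pi_i=\min\Big\{1,\frac{\mu\sigma_i}{5\|g_i\|^2}\Big\}.$$

Treating the cases $\zeta_i\le\frac32$ and $\zeta_i>\frac32$ separately, we find from (4.9) that there is an $\bar\epsilon>0$ such that

$$E_{i+1}\le E_i\exp(C\epsilon_i-\pi_i)\qquad\text{whenever }\epsilon_i\le\bar\epsilon. \tag{4.10}$$

Also $\|s_i\|\le\Lambda(H_i)\|g_i\|$ and $M\ge2$, so for every $i$,

$$\epsilon_i\le C\sqrt{E_i}. \tag{4.11}$$

*The damping stops.* Suppose again that there are infinitely many periods, and let $k_0=3N-1$ for a large label $N$. Since $\Lambda(H_k)\le\Gamma_k$, (4.5) and (4.7) give $E_{k_0}\le\exp(-c\sqrt{k_0})$. By (4.4), $\sum_{i<k}1/\pi_i\le Ck^{3/2}$. The Cauchy–Schwarz inequality then gives $\sum_{i=k_0}^{k-1}\pi_i\ge c\sqrt k$ for $k\ge2k_0$. Hence, with $c$ independent of $k_0$,

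$$E_{k_0}\exp\Big(-\sum_{i=k_0}^{k-1}\pi_i\Big)\le e^{-c\sqrt k}\qquad\text{for all }k\ge k_0.$$

We show by induction that $E_k\le2e^{-c\sqrt k}$ for all $k\ge k_0$, if $k_0$ is large enough. If this holds for the indices $k_0,\dots,k-1$, then (4.11) gives

$$\sum_{i=k_0}^{k-1}\epsilon_i\le C\sum_{i\ge k_0}e^{-c\sqrt i/2}.$$

The right side does not depend on $k$, and tends to zero as $k_0\to\infty$. So for large $k_0$, (4.10) applies at each of these indices, and the product of the factors $e^{C\epsilon_i}$ is at most 2. This completes the induction.

It follows that $\|g_k\|\le Ce^{-c\sqrt k/2}$ and $\sum\epsilon_i<\infty$. By (4.9), $\{H_i\}$ is bounded, and so is $\theta_i\le L\|H_i\|$. Thus (4.2) holds for all large $i$, which contradicts the existence of infinitely many periods.

*The rate.* We now know that the test is passed at all large $i$. Hence $\rho_i=\hat\rho_i$ for these $i$, and $\sum\epsilon_i<\infty$.

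We use Theorem 3.2 of Byrd and Nocedal [6]. It concerns BFGS updates of a positive definite matrix with pairs $(s_i,\tilde y_i)$ such that $s_i^T\tilde y_i>0$. It states that if $\sum\|\tilde y_i-Gs_i\|/\|s_i\|<\infty$ for a positive definite $G$, then $\|(B_i-G)s_i\|/\|s_i\|\to0$.

By (4.8), this theorem applies with $\tilde y_i=y_i/\rho_i$ and $G=I$. Therefore

$$g_{i+1}=(y_i-s_i)+(I-B_i)s_i=o(\|s_i\|).$$

Since $\mu\|x_{i+1}-x_*\|\le\|g_{i+1}\|$ and $\|s_i\|\le\|x_{i+1}-x_*\|+\|x_i-x_*\|$, the convergence is Q-superlinear. ∎

## 5. Summary and concluding remarks

On uniformly convex functions, the BFGS method and its modified secant forms need no line search in order to converge globally. Among preassigned nonincreasing parameters in $(0,1]$, the conditions $\lambda_i\rho_i\to0$ and $\sum\lambda_i\rho_i=\infty$ are necessary and sufficient. The update needs no restart, regularization or limit on its memory, because any step which increases $f$ also reduces the measure $D_i$ by enough to pay for the increase.

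Theorem 4.1 gives one answer to Schnabel's question about the value of the secant parameter away from the solution. With unit steps the BFGS method can diverge on a uniformly convex function. Under (4.3), changing $\rho_i$ at finitely many iterations makes it converge globally and Q-superlinearly. This is a property of our rule, and we make no such claim for Biggs' value used alone.

Our results do not show that it is efficient to omit the line search. Theorem 3.3 guarantees a linear factor of $1-\bar t/(2\kappa)$, to first order in $\bar t$. This is weaker than the factors known with an Armijo–Wolfe search [10]. The exponents in the rule of section 4 were chosen for ease of proof, and we have not tested the rule numerically.

Two questions remain. The largest constant steplength in $(0,1]$ that is safe for all functions of condition number $\kappa$ is at least $\bar t$ and at most $250/\kappa$, and we do not know its true order. We also do not know which other updates satisfy Theorem 3.4. Our proof uses (3.2) and (3.11), which are specific to the BFGS form, and the DFP method can fail even with a Wolfe line search [11].

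## References

[1] A. S. Berahas, J. Nocedal and M. Takáč, "A multi-batch L-BFGS method for machine learning", Advances in Neural Information Processing Systems 29 (2016).

[2] M. C. Biggs, "Minimization algorithms making use of non-quadratic properties of the objective function", Journal of the Institute of Mathematics and its Applications 8 (1971) 315-327.

[3] M. C. Biggs, "A note on minimization algorithms which make use of non-quadratic properties of the objective function", Journal of the Institute of Mathematics and its Applications 12 (1973) 337-338.

[4] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", Journal of the Institute of Mathematics and its Applications 12 (1973) 223-245.

[5] O. Burdakov, Y.-H. Dai and N. Huang, "Stabilized Barzilai-Borwein method", Journal of Computational Mathematics 37 (2019) 916-936.

[6] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis 26 (1989) 727-739.

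[7] L. Ding, Q. Jin, J. Yang and B. Zhou, "On the complexity of BFGS method for smooth convex optimization without strong convexity", arXiv:2608.16009 (2026).

[8] W. Gao and D. Goldfarb, "Quasi-Newton methods: superlinear convergence without line searches for self-concordant functions", Optimization Methods and Software 34 (2019) 194-217.

[9] H. Y. Huang, "Unified approach to quadratically convergent algorithms for function minimization", Journal of Optimization Theory and Applications 5 (1970) 405-423.

[10] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", Advances in Neural Information Processing Systems 37 (2024).

[11] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, "On the nonconvergence of the DFP method", arXiv:2608.21708 (2026).

[12] A. Mokhtari and A. Ribeiro, "RES: Regularized stochastic BFGS algorithm", IEEE Transactions on Signal Processing 62 (2014) 6089-6104.

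[13] M. J. D. Powell, "Some properties of the variable metric algorithm", in: F. A. Lootsma, ed., Numerical Methods for Non-linear Optimization (Academic Press, London, 1972).

[14] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R. W. Cottle and C. E. Lemke, eds., Nonlinear Programming (SIAM-AMS Proceedings, vol. IX, 1976).

[15] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051 (2024).

[16] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", Journal of Optimization Theory and Applications 188 (2021) 744-769.

[17] R. B. Schnabel, "Q-superlinear convergence of Biggs' method and related methods for unconstrained optimization", Technical Report CU-CS-133-78, Department of Computer Science, University of Colorado at Boulder (1978).

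[18] J. Zhang, B. O'Donoghue and S. Boyd, "Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations", SIAM Journal on Optimization 30 (2020) 3170-3197.
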